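# Simplifying the Convergence Proof of PSTE by Triangular Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

The Permutation Straight-Through Estimator (PSTE) of Wang et al. trains a soft Sinkhorn matrix with gradients taken at its rounded permutation. Its convergence theorem rests on showing that these two matrices are close, which the original proof derives from the zero-temperature theory of entropy-regularized assignment. We replace that theory by one observation: the large off-diagonal entries of a Sinkhorn iterate cannot form a cycle. After relabeling, the iterate is therefore almost triangular, and one weighted sum shows that it is almost the identity. A standard descent step then gives the full theorem. The proof invokes no external theorem, has explicit constants, and works for every temperature and every number of Sinkhorn iterations.

## 1. Introduction

Binary neural networks can be compressed below one bit per weight by drawing their kernels from a small codebook. Wang, Huang, Dong, Sun and Yao [14] choose this codebook by learning a permutation. Their estimator, PSTE, runs $k$ Sinkhorn iterations at temperature $\tau$ to get a soft matrix $P_{\rm GS}$, rounds it to a permutation matrix $P_{\rm real}$, and passes the gradient at $P_{\rm real}$ back to $P_{\rm GS}$. Their main theorem bounds the expected squared gradient after $T$ steps by the usual $T^{-1/2}$ term plus $\mathcal O(L^2(s_\tau^2+r^{2k}))$. Here $s_\tau$ vanishes with the temperature and $r$ is the Sinkhorn rate.

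The substance of the theorem is the estimate of $\|P_{\rm real}-P_{\rm GS}\|$. The original proof sends $k\to\infty$ and then $\tau\to0$, imports an entropy-based analysis of this double limit from [8], and identifies $P_{\rm real}$ with the limit for large $k$ and small $\tau$.

We show that neither limit is needed. Rounding returns a nearest permutation matrix (§3.1), so it suffices to exhibit any permutation matrix close to $P_{\rm GS}$. We find one by sorting the indices of the finite iterate (§3.2), and the theorem follows (§3.3). Appendix A contains the entire proof. Appendices B and C only discuss the hypotheses.

## 2. Related Work

**Sinkhorn scaling at low temperature.** The finite-temperature approach to assignment appears in Kosowsky and Yuille [6]. Mena et al. [8] characterize the Sinkhorn limit as an entropy-regularized optimum and deduce that it tends to the best permutation. Cominetti and San Martín [3] prove exponential convergence for entropy-penalized linear programs. Weed [15] gives a short proof with explicit constants, using a vertex decomposition and three entropy inequalities. See [12] for a recent account of the entropic viewpoint.

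**Products along cycles.** The closest arguments to ours are those of Sharify, Gaubert and Grigori [11, §3.3] and Bernton, Ghosal and Nutz [2, §3]. Both use the cancellation of scaling factors in a ratio of products along two permutations, and our Equation (7) is that idea. They use it to locate the support of a limit, and conclude by the Birkhoff–von Neumann theorem or by cyclical monotonicity. We apply it to a thresholded finite iterate, and conclude by a quantitative form of the folklore fact that a triangular doubly stochastic matrix is the identity. We have not seen this combination elsewhere.

**Gradients at rounded points.** The descent step is not new. It is the telescoping argument used in [14], in the error-feedback analysis of Karimireddy et al. [4], and for pruned networks by Lin et al. [7]. We only write it more briefly.

## 3. Triangular Ordering

We first fix notation and view rounding as a projection. We then state the rounding estimate and, finally, the convergence theorem.

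### 3.1. Rounding as Projection

Let $N\ge2$, and let $\mathbb P_N$ be the set of $N\times N$ permutation matrices. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_1$ for the $\ell_1$ norm of a vector, and $\mathbf 1$ for the all-ones vector.

The Sinkhorn iterates start from the entrywise exponential $\mathcal S^0(Y)=\exp(Y)$. The matrix $\mathcal S^k(Y)$ is obtained from $\mathcal S^{k-1}(Y)$ by normalizing first the rows and then the columns to sum to one. For a score matrix $Y$, a temperature $\tau>0$ and $k\ge1$, set

$$
P_{\rm GS}=\mathcal S^k(Y/\tau),\qquad P_{\rm real}\in\arg\max_{Q\in\mathbb P_N}\langle Q,P_{\rm GS}\rangle. \tag{1}
$$

The maximizer is what the Hungarian algorithm computes. In [14], $Y=X+\epsilon$ with $X$ learnable and $\epsilon$ Gumbel noise, which is dropped in the proof there. Here $Y$ is any real matrix.

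**Property 1.** *For every $Q\in\mathbb P_N$, $\ \|P_{\rm real}-P_{\rm GS}\|\le\|Q-P_{\rm GS}\|$.*

### 3.2. Rounding Error via Ordering

List the $N!$ scores $\langle Q,Y\rangle$, $Q\in\mathbb P_N$, in decreasing order. Let $\gamma(Y)\ge0$ be the first minus the second, and put

$$
s(Y)=e^{-\gamma(Y)/(N\tau)}\in(0,1].
$$

If the best permutation is unique, then $s(Y)\to0$ as $\tau\to0^+$.

**Lemma 1.** *For every $Y$, every $\tau>0$ and every $k\ge1$,*

$$
\|P_{\rm real}-P_{\rm GS}\|\le N^3s(Y)+2N\,\|P_{\rm GS}\mathbf 1-\mathbf 1\|_1. \tag{2}
$$

### 3.3. Convergence of PSTE

**Setting.** We use the model analyzed in [14], including the conventions that appear only in its proof. At step $t$, the matrices $P^t_{\rm GS}$ and $P^t_{\rm real}$ arise by (1) from a possibly random score matrix $Y^t$. From a fixed $P^0_{\rm GS}$, the iterates satisfy

$$
P^{t+1}_{\rm GS}=P^t_{\rm GS}-\eta g^t,\qquad \mathbb E[g^t\mid\mathcal F_t]=\nabla f(P^t_{\rm real}), \tag{3}
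$$

where the history $\mathcal F_t$ determines $P^t_{\rm GS}$ and $P^t_{\rm real}$. The value $f(P^\star_{\rm GS})$ bounds $f$ from below along the iterates, and $\Delta=f(P^0_{\rm GS})-f(P^\star_{\rm GS})>0$.

The theorem is phrased in terms of a Sinkhorn rate $r\in(0,1)$. In [14] this means that each $P^t_{\rm GS}$ lies within $C_1r^k$ of its doubly stochastic limit. We need only the consequence for row sums,

$$
\|P^t_{\rm GS}\mathbf 1-\mathbf 1\|_1\le Cr^k, \tag{4}
$$

which follows with $C=NC_1$ by Cauchy–Schwarz. The sequence $s_\tau$ is left unspecified in [14]. We take

$$
s_\tau^2=\frac1{T+1}\sum_{t=0}^T\mathbb E\,s(Y^t)^2. \tag{5}
$$

**Theorem 1** (Theorem 1 of [14], with explicit constants). *In this setting, let $f$ be a possibly non-convex function with $L$-Lipschitz gradient, and let $\mathbb E\|g^t\|^2\le\sigma^2$. Take $\eta=c/\sqrt T$ with $c=\sqrt{\Delta/(L\sigma^2)}$. Let $u=P^t_{\rm real}$ for an independent uniform index $t\in\{0,\dots,T\}$. Then for all $T,k\ge1$ and $\tau>0$,*

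$$
\mathbb E\|\nabla f(u)\|^2\le3\sigma\sqrt{\frac{L\Delta}{T}}+L^2\big(2N^6s_\tau^2+8N^2C^2r^{2k}\big). \tag{6}
$$

*In particular, $\mathbb E\|\nabla f(u)\|^2=\mathcal O\big(\sigma\sqrt{L\Delta/T}+L^2(s_\tau^2+r^{2k})\big)$.*

As in [14], the implied constant depends on the dimension. For given score matrices whose best permutations are almost surely unique, which is the case covered by [8], bounded convergence gives $s_\tau\to0$. If all gaps are at least $\gamma$, then $s_\tau\le e^{-\gamma/(N\tau)}$ for every $T$.

## 4. Comparisons with Existing Proofs

**Ingredients.** The table lists what each argument uses to place a Sinkhorn matrix near a permutation.

| Argument | Exactly scaled matrix | Entropy maximization | Birkhoff–von Neumann or cyclical monotonicity | Limit argument in $\tau$ |
|---|---|---|---|---|
| Wang et al. [14], through [8] | yes | yes | yes | yes |
| Weed [15] | yes | yes | yes | no |
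| Sharify et al. [11, §3.3]; Bernton et al. [2, §3] | yes | no | yes | yes |
| Lemma 1 | no | no | no | no |

Lemma 1 has the same exponent $\gamma/(N\tau)$ as Weed's bound. His prefactor is smaller, of order $N^2$ against our $N^3$.

**Strength.** Theorem 1 adds no hypothesis to those used in [14], and it drops the restriction to large $k$ and small $\tau$. The choice (5) loses no cases: whenever the original proof has a vanishing sequence valid along the iterates, ours vanishes too (Appendix B.1).

## 5. Conclusion

The convergence theorem for PSTE follows from three elementary facts. Rounding is a projection, the large entries of a Sinkhorn iterate can be ordered triangularly, and the descent inequality telescopes.

# Appendix

## A. Proofs of the Statements

**Proof of Property 1.** For $Q\in\mathbb P_N$ we have $\|Q-P_{\rm GS}\|^2=N+\|P_{\rm GS}\|^2-2\langle Q,P_{\rm GS}\rangle$. So maximizing the inner product minimizes the distance. $\square$

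**Proof of Lemma 1.** Write $P=P_{\rm GS}$, $s=s(Y)$ and $\rho=P\mathbf 1$. By construction, $P_{ij}=a_ie^{Y_{ij}/\tau}b_j$ with $a_i,b_j>0$. The columns of $P$ sum to one, so $P_{ij}\le1$. Permute the columns so that the identity $I$ is a best permutation for $Y$.

Draw an arrow $i\to j$ whenever $i\ne j$ and $P_{ij}>s$. These arrows form no cycle. Indeed, if $\pi$ cyclically permutes a set $Z$ of at least two indices and fixes the rest, the factors $a_i,b_j$ cancel in

$$
\prod_{i\in Z}P_{i\pi(i)}\le\prod_{i\in Z}\frac{P_{i\pi(i)}}{P_{ii}}=\exp\Big(\frac1\tau\sum_{i}(Y_{i\pi(i)}-Y_{ii})\Big)\le s^N\le s^{|Z|}. \tag{7}
$$

We may therefore renumber the indices, in rows and columns alike, so that every arrow points to a larger index. Then $P_{ij}\le s$ for $i>j$. Since the columns sum to one,

$$
\|I-P\|\le\sum_{i,j}|I_{ij}-P_{ij}|=2\sum_{i\ne j}P_{ij}\le2\sum_{i,j}|j-i|P_{ij}
=2\sum_{i,j}(j-i)P_{ij}+4\sum_{i>j}(i-j)P_{ij}.
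$$

On the right, the first sum equals $\sum_i i(1-\rho_i)\le N\|\rho-\mathbf 1\|_1$. The second is at most $s\sum_{i>j}(i-j)\le sN^3/6$. Property 1 with $Q=I$ gives (2). $\square$

**Proof of Theorem 1.** Put $\delta_t=\|P^t_{\rm real}-P^t_{\rm GS}\|$, $v=\nabla f(P^t_{\rm real})$ and $w=\nabla f(P^t_{\rm GS})$. Then

$$
2\langle v,w\rangle\ge\|v\|^2-\|v-w\|^2\ge\|v\|^2-L^2\delta_t^2.
$$

Smoothness and (3) give

$$
\mathbb E\big[f(P^{t+1}_{\rm GS})-f(P^t_{\rm GS})\big]\le-\eta\,\mathbb E\langle v,w\rangle+\frac{L\eta^2\sigma^2}2
\le-\frac\eta2\,\mathbb E\big[\|v\|^2-L^2\delta_t^2-L\eta\sigma^2\big].
$$

Summed over $t=0,\dots,T$, the left side is at least $-\Delta$. Hence

$$
\mathbb E\|\nabla f(u)\|^2\le\frac{2\Delta}{\eta(T+1)}+L\eta\sigma^2+\frac{L^2}{T+1}\sum_{t=0}^T\mathbb E\,\delta_t^2.
$$

By the choice of $\eta$, the first two terms total at most $3\sigma\sqrt{L\Delta/T}$. By (2) and (4), $\delta_t^2\le2N^6s(Y^t)^2+8N^2C^2r^{2k}$. This proves (6). $\square$

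## B. Additional Analysis

Nothing in this appendix is used in Appendix A.

### B.1. The Temperature Term

**It vanishes whenever the original one does.** For $Q\in\mathbb P_N$ and $\delta=\|Q-\mathcal S^k(Y/\tau)\|$, we claim that

$$
s(Y)^N\le(2\delta)^2. \tag{8}
$$

This is trivial if $\delta\ge1/2$. Otherwise the entries of the iterate exceed $1/2$ on the support of $Q$ and are at most $\delta$ elsewhere. Any other $Q'\in\mathbb P_N$ differs from $Q$ in at least two rows. The cancellation in (7) gives $e^{\langle Q'-Q,Y\rangle/\tau}\le(2\delta)^2<1$. So $Q$ is the best permutation and (8) holds.

The proof in [14] uses a sequence $\tilde s_\tau\to0$ that bounds, at every step, the distance from the Sinkhorn limit to a permutation matrix. Letting $k\to\infty$ in (8) for each score matrix shows that $s_\tau\le(2\tilde s_\tau)^{2/N}\to0$.

**With Gumbel noise it vanishes uniformly in $X$.** Let $Y=X+\epsilon$, where the entries of $\epsilon$ are i.i.d. standard Gumbel and independent of $X$. We use the isolation argument of [10] in its continuous form [1].

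Let $d_{ij}$ be the best score among permutations using $(i,j)$, minus the best score among those avoiding it. This is $\epsilon_{ij}$ plus a variable independent of $\epsilon_{ij}$, so its density is at most $1/e$. Moreover, $d_{ij}=\gamma(Y)$ for an entry used by the best permutation but not by the runner-up. Therefore

$$
\mathbb E\,s(Y)^2\le\sum_{i,j}\mathbb E\,e^{-2|d_{ij}|/(N\tau)}\le\frac{N^2}e\int_{\mathbb R}e^{-2|x|/(N\tau)}\,dx=\frac{N^3\tau}e.
$$

### B.2. The Sinkhorn Rate

The existence of a rate is classical [13, 5]. To show that (4) conceals no difficulty, we prove it by a version of Sinkhorn's argument on extreme row sums. Suppose $|Y_{ij}|\le K$, and put $\kappa=e^{-4K/\tau}$. We show that (4) holds with $r=1-\kappa/N$ and $C=4N^2$.

Let $P=\mathcal S^k(Y/\tau)$ have row sums $\rho_i$, with maximum $M\in[1,N]$. The matrix $B_{ij}=P_{ij}/\rho_i$ has column sums $c_j\ge1/M$. These total $N$, so some $c_m\ge1$.

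Cancelling scaling factors gives $B_{im}B_{lj}\ge\kappa B_{ij}B_{lm}$. Summing over $l$ and $j$ gives $B_{im}\ge\kappa/N$. The row sums of the next iterate thus satisfy

$$
\sum_j\frac{B_{ij}}{c_j}\le B_{im}+M(1-B_{im})\le1+r(M-1).
$$

By induction, $M-1\le Nr^{k-1}$. Since the $\rho_i$ average to one and $r\ge1/2$, we get $\|\rho-\mathbf 1\|_1\le2N(M-1)\le4N^2r^k$.

If the scores have no common bound, each $Y^t$ still has its own rate $r_t$. The proof of Theorem 1 then applies unchanged, with $r^{2k}$ replaced by the average of $\mathbb E\,r_t^{2k}$.

## C. Discussion and Limitation

**Dependence on the scores is necessary.** Without noise, no vanishing sequence $s_\tau$ works for all score matrices at once. Take $N=2$, let $H$ have all entries $1/2$, and let $f(P)=\frac12\|P-H\|^2$ with exact gradients. Then $L=\sigma=1$.

Start from $H+\frac12(I-H)$, so that $\eta=1/\sqrt{8T}$. The iterates are $H+x_t(I-H)$, where $x_0=1/2$ and $x_{t+1}=x_t-\eta\,\mathrm{sign}(x_t)$, with either sign at zero. Hence $|x_t|\le1/2$, and the iterates are positive and doubly stochastic. They arise from $Y^t=\tau\log P^t_{\rm GS}$ with no Sinkhorn error. Yet $\|\nabla f(u)\|=1$ for all $T$, $k$ and $\tau$. The sequence in [14] must therefore depend on the scores, and (5) makes that dependence explicit.

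**Scope of the model.** Like the original theorem, ours concerns the update (3) on $P_{\rm GS}$. An implementation back-propagates further to $X$, and neither proof analyzes those dynamics. In both results $r$ depends on $\tau$, so $k$ should be chosen after the temperature.
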